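# Piecewise Bandit with Hidden Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the piecewise generalized linear bandit of Zheng, Wu, Zhou and Liu (2026), the parameter $\theta_*(x)$ takes $m$ values on regions that are given to the learner. We ask what happens when the regions are hidden and the reward is only known to be continuous. For actions in the unit ball of $\mathbb R^d$ and noise with a bounded $(1+\epsilon)$-th moment, we determine the minimax regret exponent for every $m$, $d$ and $\epsilon$. Under finite variance and $2\le m\le d+1$, the regret is $T^{(m-1)/m}$ up to logarithms and polynomial factors in $d$. The upper bound fits a convex majorant of the reward and never estimates the partition. Next, we show that a growth condition at the maximizer lowers the rate to $T^{m/(m+2)}$ for $3\le m\le d$. Finally, we show that affine lifting is not harmless: with affine pieces the rate becomes $T^{(d+m-1)/(d+m+1)}$. Each exponent has a matching lower bound.

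## 1 Introduction

A learner can explore a continuum of actions only if the reward has structure. Parametric models, such as the generalized linear bandit (GLB), give regret of order $\sqrt T$ with polynomial dependence on the dimension (Filippi et al., 2010). Lipschitz models cover far more rewards, but their regret exponent tends to one as the dimension grows (Kleinberg et al., 2008).

Zheng et al. (2026) connect these models through rewards of the form $b(x)=\mu(\langle x,\theta_*(x)\rangle)$. In their piecewise GLB, $\theta_*$ is constant on each of $m$ known regions, and the regret is $\widetilde O(T^{1/(1+\epsilon)})$ under a gap assumption. In their nonlinear bandit, $\theta_*$ is an unknown Lipschitz map. They reach general rewards through the affine lifting $x\mapsto(x,1)/\sqrt2$.

A third model lies between these two: $\theta_*$ takes $m$ values, but the learner is not told where. Without a further assumption this is hopeless, because a region may be a single point. We therefore require $b$ to be continuous. The resulting class has a bounded number of parameters and includes ReLU networks. How many pieces does it take before this class is as hard as a Lipschitz bandit? Does the lifting change the answer?

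### 1.1 Main Contributions

Put $q=(1+\epsilon)/\epsilon$. In each case below, the minimax regret has order $T^{1-1/(D+q)}$, up to logarithms and factors independent of $T$.

| Hidden pieces | Range of $m$ | $D$ | Rate at $\epsilon=1$ |
|---|---|---|---|
| linear | $2\le m\le d+1$ | $m-2$ | $T^{(m-1)/m}$ |
| linear | $m\ge d+2$ | $d-1$ | $T^{d/(d+1)}$ |
| linear, with growth condition | $3\le m\le d$ | $(m-2)/2$ | $T^{m/(m+2)}$ |
| affine | $2\le m\le d+1$ | $(d+m-3)/2$ | $T^{(d+m-1)/(d+m+1)}$ |
| affine | $m\ge d+2$ | $d$ | $T^{(d+1)/(d+2)}$ |

Thus hiding two linear pieces leaves the parametric exponent unchanged. Each further piece costs one dimension, until the dimension of the sphere is reached. In the first row our upper bound is polynomial in both $d$ and $m$. One algorithm also attains the optimal dependence on the optimal value without knowing that value.

The main tool is a localization method for max-min functions. It uses reward estimates only as lower bounds and fits a convex majorant with the smallest possible maximum. We prove that one slope of this majorant must point towards the optimal action.

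### 1.2 Related Work

Our rewards are Lipschitz, so the algorithms of Kleinberg et al. (2008) and Bubeck et al. (2011) apply. Their heavy-tailed version (Lu et al., 2019) gives $\widetilde O(T^{1-1/(d+q)})$ in the worst case. As far as we know, this was the best bound for the whole class. Under quadratic growth and finite variance, Corollary 2 of Zheng et al. (2026) gives the exponent $(d+5)/(d+6)$, where we obtain $m/(m+2)$. Bacchiocchi et al. (2025) study piecewise linear rewards of a scalar action. Dey et al. (2026) study monotone multi-index rewards with random contexts, where the exponent can grow with the number of indices.

The closest results concern ReLU rewards. Dong et al. (2021) and Foster et al. (2021, Proposition 6.6) prove lower bounds exponential in $d$ for one neuron with a bias. Their hidden spherical cap is the case $m=2$ of our affine construction. Xu et al. (2024) obtain $\widetilde O(\sqrt T)$ regret for sums of bias-free neurons that have unit norm and are separated. Their bound has an additive term depending on the angles between the neurons and the optimal action. Corollary 1 removes these conditions, at a cost exponential in the width. Chen, Klivans and Meka (2021) learn bias-free networks from Gaussian inputs with polynomial dependence on $d$. Like them, we combine homogeneity with the max-min representation of Ovchinnikov (2002).

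Several ingredients are standard. Clipped means and rare-spike lower bounds go back to Bubeck et al. (2013), and sampling actions at random to infinitely many-armed bandits (Wang et al., 2008). Our routine for concave rewards combines gap-adaptive sampling (Agarwal et al., 2013), random finite differences (Lee et al., 2018) and shallow cuts (Grötschel et al., 1988).

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $B_d$ the closed unit ball, and $P_V$ the orthogonal projection onto a subspace $V$. We take $T\ge2$. Unless stated otherwise, $C$ denotes a constant depending only on $\epsilon,\nu,\kappa,L$ below, and $\widetilde O$ hides such constants and powers of $\log(dT)$.

### 2.1 Hidden Pieces with Heavy-tailed Noise

In round $t$ the learner chooses $X_t\in B_d$ and observes
$$r_t=b(X_t)+\varepsilon_t,\qquad b=\mu\circ g .$$
Let $\mathcal F_{t-1}$ contain the history and $X_t$. We write
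$$v=\max_{B_d}g,\qquad \Delta(x)=v-g(x),\qquad \mathcal R(T)=\sum_{t=1}^T\big(\mu(v)-b(X_t)\big).$$

**Assumption 1.** For known $\epsilon\in(0,1]$ and $\nu>0$, we have $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\varepsilon_t|^{1+\epsilon}\mid\mathcal F_{t-1}]\le\nu^{1+\epsilon}$.

**Assumption 2.** The link $\mu$ is known, $\mu(0)=0$, and $0<\kappa\le\mu'\le L$ on $[-1,1]$.

**Assumption 3.** The function $g(x)=\langle x,\theta_*(x)\rangle$ is continuous, and the unknown map $\theta_*:B_d\to B_d$ takes at most $m$ values. The integer $m\ge2$ is known.

Assumptions 1 and 2 hold throughout. The regions on which $\theta_*$ is constant need not be connected or have any minimum size. A different bound on $\|\theta_*\|$ can be absorbed into $\mu$.

### 2.2 Huber Probe

To *measure* $x$ with accuracy $\eta\le1$, play it $\lceil C_0\eta^{-q}\log T\rceil$ times. Clip each reward to $[-B,B]$, where $B=(2(\nu+L)^{1+\epsilon}/(\kappa\eta))^{1/\epsilon}$; this is Huber's score function. Project the average onto $[\mu(-1),\mu(1)]$ and apply $\mu^{-1}$ to obtain $\hat g(x)$. The constant $C_0$ is fixed in Lemma 3.

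Suppose that we know numbers $\tau$ and $h\le2$ with $v-h\le\tau\le v$. To *probe* $x$ with relative accuracy $\rho\le1/16$, measure it with $\eta=1,\frac12,\frac14,\dots$ until
$$\eta\le\rho\max\{h,\ \tau-\hat g(x)\}.$$
The probe returns the last $\hat g(x)$ and the lower estimate $\underline g(x)=\hat g(x)-\eta$. Poor actions are abandoned early, so a probe costs regret $O(\rho^{-q}h^{1-q}\log T)$ wherever it is made (Lemma 4).

## 3 Majorant Fitting Method for Max-Min Rewards

We first treat a class that need not have few pieces. For $M\ge1$ and $0\le D\le d-1$, let $\mathcal H(M,D)$ consist of the functions
$$g(x)=\max_{j\le M}\ \min_{\theta\in\Theta_j}\langle x,\theta\rangle ,$$
where each $\Theta_j$ is a nonempty finite subset of $B_d$ lying in an affine subspace of dimension $D$. The dimension restriction is waived when $D=d-1$. The formula defines $g$ on all of $\mathbb R^d$.

All our upper bounds use Algorithm 1, with different search routines. Each routine fixes in advance a relative accuracy $\rho$ and an upper bound $n$ on its number of probes. A single probe of the origin with $\rho=1/16$ is always one of the routines.

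**Algorithm 1 (Phased Huber Search).** Set $h=2$, $\tau=-1$ and $\bar x=0$. Repeat until $T$ rounds have been played:

1. Compute $W_h=h^{1-q}\sum n\rho^{-q}$, summing over the routines.
2. Play $\bar x$ for $\lceil W_h/h\rceil$ rounds.
3. Run the routines.
4. Let $\bar x$ be the point probed in this phase with the largest $\underline g$. Set $\tau=\underline g(\bar x)$ and halve $h$.

The task of a phase is to probe one point with $\Delta(x)\le h/4$. Near-optimal points may form a narrow ridge that uniform sampling rarely meets. The next routine maintains at most $M$ centres, one of which is within distance $s$ of a maximizer.

**Algorithm 2 (Majorant Fitting).** Set
$$\bar v=h+\max\{\tau,0\},\qquad \lambda^2=2048\log(24M),\qquad \rho=2^{-22}d^{-3/2},\qquad Z=\{0\}.$$
For $s=1,\frac12,\frac14,\dots$, up to and including the first $s$ with $68d\bar vs^2\le h$, perform the following stage.

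1. For each $z\in Z$, draw $N_s$ independent points from $\mathcal N(z,(s/\lambda)^2I_d)$.
2. For each drawn $y$, probe $y/\|y\|$ and put $\underline g(y)=\|y\|\,\underline g(y/\|y\|)$.
3. Choose $u_1,\dots,u_M\in\mathbb R^d$ minimizing $\max_j\|u_j\|$ subject to
$$\max_j\langle y,u_j\rangle\ge\underline g(y)\quad\text{for all $y$ drawn in this stage.}\tag{1}$$
4. Set $Z=\{u_j/\|u_j\|:u_j\ne0\}$. If (1) is infeasible or this set is empty, set $Z=\{0\}$.

With a sufficiently large absolute constant $C'$, the sample size is
$$N_s=\Big\lceil \frac{C'}{p_s}\Big(Md\log(2M)\log\frac2{p_s}+\log T\Big)\Big\rceil,\qquad p_s=\frac{(24M)^{-1024}}2\Big(\frac{\bar vs}{3840\sqrt d}\Big)^D.$$
We have not optimized numerical constants. Define
$$\Phi_D(v,T)=\min\Big\{T^{1-\frac1{D+q}},\ v^{-\frac D{D+2q}}\,T^{1-\frac2{D+2q}}\Big\},$$
with $\Phi_D(0,T)=T^{1-1/(D+q)}$.

**Theorem 1.** There is an absolute constant $c_0$ such that, for every $g\in\mathcal H(M,D)$, Algorithm 1 with Algorithm 2 satisfies
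$$\mathbb E[\mathcal R(T)]\le\widetilde O\big((2M)^{c_0/(D+2)}\,d^2\,\Phi_D(v,T)\big).$$

The exponent depends only on the dimension of the sets inside the minima. For shallow networks this gives the following.

**Corollary 1.** Let $g(x)=\sum_{i=1}^n a_i\langle x,w_i\rangle_+$ with $\sum_i|a_i|\|w_i\|\le1$, where at most $k$ of the $a_i$ are negative and $n,k$ are known. Then regret
$$\widetilde O\big(2^{O(n)}d^2\,T^{1-1/(k+q)}\big)$$
is achievable. For $n=3$, $k=1$ and $d\ge2$, every algorithm has worst-case regret $\Omega(T^{1-1/(1+q)})$.

Under finite variance, positive weights therefore give $\sqrt T$ regret uniformly over the neurons. One negative weight raises the minimax rate to $T^{2/3}$.

## 4 Piecewise GLB with Hidden Partition

A function satisfying Assumption 3 is either concave or a maximum of minima of at most $m-1$ pieces (Lemma 1). The second case is covered by Theorem 1 with $D\le m-2$. For the first case we add a cutting routine. Both routines run in every phase, so the learner need not decide which case holds.

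We use the shallow-cut lemma (Grötschel et al., 1988, Section 3.3). It states that, for a unit vector $n$, the set $\{y\in B_d:\langle y,n\rangle\le1/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-c/d}\operatorname{vol}(B_d)$, where $c>0$ is absolute.

**Algorithm 3 (Finite-difference Cutting).** With a large absolute constant $C''$, set
$$J=\lceil C''d^2\log(32/h)\rceil,\qquad \omega=\frac1{8d^{3/2}},\qquad \delta=\frac\omega{m^2J},\qquad \rho=\frac{\delta}{2^{10}d^{3/2}}.$$
Make $\lceil2\log_2T\rceil$ runs. Each run starts from $E=B_d$ and performs $J$ steps. Writing $E=x_E+AB_d$, a step is as follows.

1. Draw $y_0$ uniformly from $[-\omega,\omega]^d$. Put $y_i=y_0+\delta e_i$ for $1\le i\le d$, and $x_i=x_E+Ay_i$ for $0\le i\le d$.
2. If some $x_i\notin B_d$, set $n=A^\top x_i/\|A^\top x_i\|$.
3. Otherwise probe every $x_i$. Put $\hat\gamma_i=(\hat g(x_i)-\hat g(x_0))/\delta$ and $n=-\hat\gamma/\|\hat\gamma\|$. If $\hat\gamma=0$, take any unit vector.
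4. Replace $E$ by the shallow-cut ellipsoid containing $\{x_E+Ay:y\in B_d,\ \langle y,n\rangle\le1/(2d)\}$.

**Theorem 2.** Under Assumption 3, let $D=\min\{m-2,d-1\}$. Algorithm 1 with Algorithm 2 (for $M=2^m$) and Algorithm 3 satisfies
$$\mathbb E[\mathcal R(T)]\le\widetilde O\Big(2^{c_0(m+1)/(D+2)}\,d^2\,\Phi_D(v,T)+m^2d^7\,T^{\frac1{1+\epsilon}}\Big).$$
For $m\le d+1$, the power of two is bounded by an absolute constant.

The exponent and the dependence on $v$ cannot be improved.

**Theorem 3.** Let $D=\min\{m-2,d-1\}$. There is $c>0$, depending only on $D,\epsilon,\nu,\kappa,L$, with the following property. For every algorithm, every $T$ and every $a\in[0,1/2]$, some instance satisfying Assumptions 1–3 and $v\ge a/3$ has
$$\mathbb E[\mathcal R(T)]\ge c\,\Phi_D(a,T).$$

Now consider the growth condition in Assumption 5 of Zheng et al. (2026): for a maximizer $X^*$,
$$b(X^*)-b(x)\ge C_1\|X^*-x\|_\infty^{C_2}\qquad(x\in B_d).\tag{2}$$
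It halves the effective dimension.

**Corollary 2.** Fix $3\le m\le d$, $C_2\ge2$ and $0<C_1\le2^{2-C_2}\kappa/48$. Under Assumption 3 and (2), the minimax regret is
$$T^{1-\frac{2}{m-2+2q}}$$
up to logarithms and factors independent of $T$. The algorithm of Theorem 2 attains it without knowing $C_1$ or $C_2$.

## 5 Affine Lifting

We now replace Assumption 3 by its lifted form.

**Assumption 4.** The function $g(x)=\langle\tilde x,\tilde\theta_*(x)\rangle$, where $\tilde x=(x,1)/\sqrt2$, is continuous. The unknown map $\tilde\theta_*:B_d\to B_{d+1}$ takes at most $m$ values, with $m\ge2$ known.

This adds only one parameter per piece. However, the lifted actions do not fill $B_{d+1}$, and $g$ is no longer homogeneous. A piece can now be active on a small cap and invisible elsewhere.

**Theorem 4.** Let $D=(d+m-3)/2$ if $m\le d+1$, and $D=d$ if $m\ge d+2$. Under Assumption 4, the minimax regret satisfies
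$$c\,T^{1-\frac1{D+q}}\le\inf_{\rm algorithms}\ \sup_{\rm instances}\mathbb E[\mathcal R(T)]\le\widetilde O\big(T^{1-\frac1{D+q}}\big).$$
In this theorem the constants may also depend on $d$ and $m$.

In particular, the full Lipschitz exponent is first reached at exactly $d+2$ affine pieces.

## 6 Conclusion and Future Work

We determined the regret exponent of the continuous piecewise GLB on the ball when its partition is hidden. For linear pieces it depends only on their number, until that number reaches $d+1$. A growth condition halves the effective dimension, and affine lifting brings back the ambient dimension.

Three questions remain open. Our polynomial factors in $d$ are not matched by the lower bounds. The fitting problem (1) is nonconvex, and we claim neither polynomial running time nor one-pass updates. We also assume a common link, and we do not know the rate when hidden pieces have different nonlinear links.

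## Appendix A. Useful Properties of Assumptions 3 and 4

Under either assumption, $g$ is a continuous selection from $m$ affine functions $\ell_i$ whose gradients $\theta_i$ have norm at most one. Also $|g|\le1$.

**Lemma 1 (max-min form).** Either $g=\min_i\ell_i$, or $g=\max_{j\le M}\min_{i\in I_j}\ell_i$ with $M\le2^m$ and every $|I_j|\le m-1$. In particular, $g$ is 1-Lipschitz.

*Proof.* The representation is due to Ovchinnikov (2002); we include the argument. We claim that for all $x,y\in B_d$, some $i$ satisfies $\ell_i(x)\ge g(x)$ and $\ell_i(y)\le g(y)$.

Parametrize the segment from $x$ to $y$ by $[0,1]$. Subtract the chord of $g$ from $g$ and from every $\ell_i$. By continuity, $g$ follows a single piece between consecutive crossings of the $\ell_i$, and it now vanishes at both ends. If its first piece has nonpositive slope, that piece proves the claim. Otherwise take the piece just before its first return to zero. This piece has negative slope and a zero in $[0,1]$, so it proves the claim.

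Put $I_x=\{i:\ell_i(x)\ge g(x)\}$. By the claim, $\min_{i\in I_x}\ell_i\le g$ on $B_d$, with equality at $x$. Hence $g$ is the maximum of these minima. If every $I_x$ is the full index set, then $g=\min_i\ell_i$. Otherwise the full set can be omitted, because its minimum is below every other one. ∎

**Lemma 2 (shape at a maximizer).**

(a) Let $g\in\mathcal H(M,D)$ and $v>0$. There are vectors $u_1^*,\dots,u_M^*$ of norm at most $v$, a unit maximizer $x^*$, and a subspace $V\perp x^*$ of dimension at most $D$, such that
$$g(y)\le\max_j\langle y,u_j^*\rangle\quad\text{for all }y,\tag{3}$$
$$g(y)\ge v\langle y,x^*\rangle-\|P_Vy\|\quad\text{whenever }\langle y,x^*\rangle\ge0.\tag{4}$$

(b) Under Assumption 4, suppose that $m\le d+1$ and $g\ne\min_i\ell_i$. There are a unit maximizer $x^*$ and a subspace $V\perp x^*$ of dimension at most $m-2$ such that
$$\Delta(y)\le1-\langle y,x^*\rangle+\|P_Vy\|\qquad(y\in B_d).\tag{5}$$

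*Proof.* In both cases write $g=\max_jg_j$ with $g_j=\min_{i\in I_j}\ell_i$. By the minimax theorem, some convex combination $\bar\ell_j$ of the pieces in $I_j$ satisfies $\max_{B_d}\bar\ell_j=\max_{B_d}g_j\le v$. Also $g_j\le\bar\ell_j$. In case (a), $\bar\ell_j=\langle\cdot,u_j^*\rangle$, which proves (3).

Fix $j$ with $\max_{B_d}g_j=v$. This function has a unit maximizer $x^*$. In case (a), this follows from homogeneity. In case (b), its at most $d$ gradients lie in a hyperplane $\{\theta:\langle\theta,e\rangle=c\}$ with $e\neq0$ and $c\ge0$. Moving in direction $e$ until the sphere is reached does not decrease $g_j$.

The point $x^*$ also maximizes $\bar\ell_j$ on $B_d$, so $\nabla\bar\ell_j$ is a multiple of $x^*$. Project the affine hull of $\{\theta_i:i\in I_j\}$ onto $(x^*)^\perp$. The image contains zero, so it is a linear subspace $V$, and it has the stated dimension bound. For $i\in I_j$,
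$$\big|\langle\theta_i,y\rangle-\langle\theta_i,x^*\rangle\langle y,x^*\rangle\big|\le\|P_Vy\|.$$
Together with $\ell_i(x^*)\ge v$ and $\|\theta_i\|\le1$, this gives (4) and (5). ∎

## Appendix B. Error Estimation Analysis

**Lemma 3 (measurement).** For a suitable $C_0$, each measurement satisfies $|\hat g(x)-g(x)|\le\eta$ with conditional probability at least $1-T^{-2}$.

*Proof.* The conditional $(1+\epsilon)$-th moment of a reward is at most $(\nu+L)^{1+\epsilon}$. Clipping therefore changes its conditional mean by at most $(\nu+L)^{1+\epsilon}B^{-\epsilon}=\kappa\eta/2$. The clipped reward has conditional second moment at most $B\kappa\eta/2$.

Freedman's inequality (1975) bounds the probability that a martingale with increments at most $R$ and total conditional variance at most $\Sigma$ deviates by $t$. The bound is $2\exp(-t^2/(2\Sigma+2Rt/3))$. For $n$ plays, take $t=n\kappa\eta/2$, $\Sigma=Bt$ and $R=2B$. The bound becomes $2\exp(-3n\kappa\eta/(20B))$. Since $B/\eta=C\eta^{-q}$, it is at most $T^{-2}$ for large $C_0$. Finally, $\mu^{-1}$ is $1/\kappa$-Lipschitz. ∎

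Thus, with probability at least $1-1/T$, all completed measurements are accurate. The remaining arguments are made on this event.

**Lemma 4 (probe).** Suppose $v-h\le\tau\le v$, and put $G=\max\{h,\Delta(x)\}$. A completed probe satisfies
$$|\hat g(x)-g(x)|\le2\rho G,\qquad 0\le g(x)-\underline g(x)\le4\rho G.$$
Its regret, even if it is interrupted, is at most $C\rho^{-q}h^{1-q}\log T$.

*Proof.* We have $\tau-\hat g(x)\le\Delta(x)+\eta$. At termination, therefore, $\eta\le\rho(G+\eta)$ and $\eta\le2\rho G$. This proves the error bounds.

The stopping rule holds as soon as $\eta\le\rho G/4$. If $\Delta(x)\le4h$, this is because $\eta\le\rho h$. Otherwise it is because $\tau-\hat g(x)\ge\Delta(x)-h-\eta\ge G/2$. The probe thus uses at most $C(\rho G)^{-q}\log T$ rounds, each with regret at most $LG$. Now use $G\ge h$. ∎

Call a phase *successful* if it probes a point with $\Delta(x)\le h/4$.

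**Lemma 5 (phases).** Suppose that all measurements are accurate and all earlier phases were successful. Then at the start of a phase,
$$v-h\le\tau\le g(\bar x).\tag{6}$$
If all completed phases are successful and $W_h\le\sum_kA_kh^{1-\beta_k}$ throughout, with $\beta_k\ge1$, then
$$\mathcal R(T)\le C\log^2T\sum_kA_k^{1/\beta_k}T^{1-1/\beta_k}.$$

*Proof.* Property (6) holds initially. A point with $\Delta(x)\le h/4$ has $\underline g(x)\ge v-h/2$ by Lemma 4, so a successful phase preserves (6).

The probe of the origin ensures $W_h/h\ge(16/h)^q\ge1$. Step 3 starts only if $W_h/h\le T$. Hence there are $O(\log T)$ phases, and $h\ge T^{-1/q}$ in all of them.

Step 2 costs at most $2L\min\{W_h,hT\}$. Step 3 costs at most $CW_h\log T$ and occurs only if $W_h\le hT$. It remains to sum over phases, using
$$\min\{Ah^{1-\beta},hT\}\le A^{1/\beta}T^{1-1/\beta}.\qquad∎$$

Each sampling failure considered below has conditional probability at most $T^{-2}$. Each type has at most $T$ opportunities to occur. All failures together therefore add only $O(L)$ to the expected regret.

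## Appendix C. Proof of Theorem 1

Fix a phase satisfying (6). Since $v\ge g(0)=0$,
$$\max\{v,h\}\le\bar v\le v+h\le3.$$
The stopping rule of Algorithm 2 implies that every stage satisfies
$$272\,d\bar vs^2\ge h.\tag{7}$$
If $v\le h/4$, the origin makes the phase successful. In Steps 1–3 we assume $v>h/4$, so that $\bar v\le5v$. Take $x^*$ and $V$ from Lemma 2(a).

We prove by induction that some $z\in Z$ satisfies $\|z-x^*\|\le s$. This holds initially. Fix a stage and such a centre $z$, and write its samples as $y=x^*+s\zeta$.

**Step 1: the sample meets a family of sets.** Put $\alpha=vs/256$ and
$$\Omega=\{\zeta:\ \|\zeta\|^2\le4d,\ \ |\langle\zeta,x^*\rangle|\le\tfrac12,\ \ \|P_V\zeta\|\le\alpha\}.$$
For arbitrary vectors $w=(w_1,\dots,w_M)$, let
$$\Omega_w=\{\zeta\in\Omega:\ |\langle\zeta,w_j\rangle|\le\|w_j\|/16\text{ for all }j\}.$$
We claim that each $\Omega_w$ has probability at least $p_s$.

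Write $\lambda\zeta=\xi+a$, where $\xi$ is standard Gaussian and $\|a\|\le\lambda$. For a symmetric set $F$,
$$\mathbb P(\xi+a\in F)=e^{-\|a\|^2/2}\,\mathbb E[\mathbf 1_F(\xi)\cosh\langle a,\xi\rangle]\ge(24M)^{-1024}\,\mathbb P(\xi\in F).$$
It thus suffices to bound $\mathbb P(\xi/\lambda\in\Omega_w)$.

Split $\xi=P_V\xi+\xi'$ into independent parts. A standard normal variable lies in $[-t,t]$ with probability at least $t/3$ for $t\le1$. Hence
$$\mathbb P(\|P_V\xi\|\le\alpha)\ge\big(\alpha/(3\sqrt d)\big)^D.$$
By Markov's inequality, $\|\xi'\|^2\le3d$ except with probability $1/3$. For a unit vector $u$,
$$\mathbb P(|\langle\xi',u\rangle|>\lambda/32)\le2e^{-\lambda^2/2048}=1/(12M).$$
Apply this to $x^*$ and to the directions of the nonzero $w_j$. With probability at least $1/2$, all these bounds on $\xi'$ hold. Since $\alpha\le1/32$ and $\lambda\ge1$, they and $\|P_V\xi\|\le\alpha$ imply $\xi/\lambda\in\Omega_w$. The claim follows from $\alpha\ge\bar vs/1280$.

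Each $\Omega_w$ is the intersection of the fixed set $\Omega$ with $2M$ halfspaces. This family has VC dimension $O(Md\log(2M))$ (Blumer et al., 1989). We now use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a family of VC dimension $k$, it states that $O(p^{-1}(k\log(2/p)+\log(1/\delta)))$ samples meet every member of probability at least $p$, except with probability $\delta$.

Consequently, except with probability $T^{-2}$, the $N_s$ samples meet **every** $\Omega_w$. In particular, $w$ may be chosen after the sample is seen.

**Step 2: samples in $\Omega$ have large lower estimates.** Let $\zeta\in\Omega$ and $\hat y=y/\|y\|$. Then
$$\langle y,x^*\rangle\ge\tfrac12,\qquad \tfrac12\le\|y\|\le3\sqrt d,\qquad \|P_Vy\|\le vs^2/256.$$
Moreover,
$$1-\langle\hat y,x^*\rangle\le1-\langle\hat y,x^*\rangle^2\le\frac{s^2\|\zeta\|^2}{\|y\|^2}\le16ds^2.$$
Thus (4) gives
$$\Delta(\hat y)\le17dvs^2.\tag{8}$$
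By (7), $h\le1360dvs^2$. Lemma 4 now yields
$$g(y)-\underline g(y)\le3\sqrt d\cdot4\rho\cdot1360dvs^2\le vs^2/256.$$
Using (4) again,
$$\underline g(y)\ge v\langle y,x^*\rangle-vs^2/128.\tag{9}$$

**Step 3: a fitted slope is close to $vx^*$.** We have $\underline g\le g$ at every sample. By (3), the vectors $u_j^*$ are feasible for (1). The minimum is therefore attained, and every fitted $u_j$ has norm at most $v$.

Put $w_j=vx^*-u_j$. Expanding $\|vx^*-w_j\|^2\le v^2$ gives
$$\langle x^*,w_j\rangle\ge\|w_j\|^2/(2v).$$
Suppose that $\|w_j\|>vs/4$ for every $j$. By Step 1, some sample has $\zeta\in\Omega_w$. For that sample and every $j$,
$$\langle y,w_j\rangle\ge\frac{\|w_j\|^2}{2v}-\frac{s\|w_j\|}{16}>\frac{vs^2}{64}.$$
With (9), this gives
$$\max_j\langle y,u_j\rangle<v\langle y,x^*\rangle-vs^2/64<\underline g(y),$$
which contradicts (1).

Hence some $\|w_j\|\le vs/4$. Then $u_j\ne0$ and $\|u_j/\|u_j\|-x^*\|\le2\|w_j\|/v\le s/2$, completing the induction. In the last stage, (8) and $68d\bar vs^2\le h$ show that the phase is successful.

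**Step 4: the budget.** There are $O(\log(dT))$ stages, each with at most $MN_s$ probes. By (7), $\bar vs\ge\sqrt{\bar vh/(272d)}$. Substituting into $p_s$ and $N_s$ gives, for an absolute constant $c_1$,
$$W_h\le(2M)^{c_1}C^{D+1}d^{\,D+1+3q/2}\,(\bar vh)^{-D/2}\,h^{1-q}\log^2(dT).\tag{10}$$
Apply Lemma 5 twice. The bound $\bar v\ge h$ gives $\beta=D+q$. When $v>0$, the bound $\bar v\ge v$ gives $\beta=D/2+q$, with an extra factor $v^{-D/2}$.

Since $q\ge2$, both choices satisfy $D+1+3q/2\le2\beta$ and $D+2\le2\beta$. The theorem follows with $c_0=2c_1$. ∎

## Appendix D. Proof of Theorem 2

If $g\ne\min_i\ell_i$, Lemma 1 gives $g\in\mathcal H(2^m,D)$. Appendix C then shows that Algorithm 2 makes each phase successful.

Suppose instead that $g=\min_i\ell_i$. We show that Algorithm 3 makes the phase successful. This argument also allows affine pieces. Let
$$K=\{x\in B_d:\Delta(x)\le h/8\}.$$
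Since $g$ is 1-Lipschitz, $K$ contains $(1-h/16)X^*+(h/16)B_d$ for any maximizer $X^*$.

**Most runs avoid the boundaries between pieces.** In a given step, write the difference of two pieces at $x_E+Ay$ as $\langle a,y\rangle+a_0$. Call the step *bad* if some pair with $a\ne0$ satisfies
$$|\langle a,y_0\rangle+a_0|\le\delta\|a\|_\infty.$$
Condition on all coordinates of $y_0$ except one where $|a_i|$ is largest. This shows that each pair has probability at most $\delta/\omega$. A step is therefore bad with conditional probability at most $1/(2J)$. Except with probability $T^{-2}$, some run has no bad step.

**The cuts preserve $K$.** Consider such a run, and suppose that it never probes a point with gap at most $h/4$. We prove by induction that $K\subset E$. Note that $\|y_0\|\le1/(8d)$ and $\|y_i\|\le1/(4d)$.

If $x_i\notin B_d$, then every $x=x_E+Ay\in B_d$ satisfies $\langle x-x_i,x_i\rangle<0$. Thus $\langle y,n\rangle\le\|y_i\|\le1/(4d)$, and the cut preserves $K$.

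Otherwise all points are probed. Because the step is not bad, one piece $\ell$ is active at all of them. Put $\gamma=A^\top\nabla\ell$ and $\Delta_0=\Delta(x_0)>h/4$. For $x=x_E+Ay\in K$,
$$\langle\gamma,y-y_0\rangle=\ell(x)-\ell(x_0)\ge g(x)-g(x_0)\ge\Delta_0/2.\tag{11}$$
Since $\|y-y_0\|\le2$, we get $\Delta_0\le4\|\gamma\|$. It follows that $h\le16\|\gamma\|$ and $\Delta(x_i)\le5\|\gamma\|$. By Lemma 4,
$$\|\hat\gamma-\gamma\|\le\frac{64\sqrt d\,\rho}{\delta}\|\gamma\|=\frac{\|\gamma\|}{16d}.$$
Hence $\|n+\gamma/\|\gamma\|\|\le1/(8d)$. By (11), $\langle y,n\rangle\le\|y_0\|+1/(8d)\le1/(4d)$. Again the cut preserves $K$.

After $J$ steps we obtain $(h/16)^d\le e^{-cJ/d}$, which is false for large $C''$. The phase is therefore successful.

**The budget.** Whether or not $g$ is concave, Algorithm 3 makes $\widetilde O(d^3)$ probes with $\rho^{-1}=\widetilde O(m^2d^5)$. Its contribution to $W_h$ is
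$$\widetilde O\big(d^3(m^2d^5)^qh^{1-q}\big).$$
In Lemma 5 this contributes $\widetilde O(m^2d^7T^{1-1/q})$. The bound (10) also holds in both cases. Since $1-1/q=1/(1+\epsilon)$, the theorem follows. ∎

## Appendix E. Proof of Theorem 3

**Lemma 6 (hidden bumps).** Let $N\ge2$, and let $g_0,g_1,\dots,g_N:B_d\to[-1,1]$ be continuous. Suppose that the sets $\{g_k>g_0\}$ are disjoint and that, for $k\ge1$,
$$0\le g_k-g_0\le h,\qquad \max g_k\ge\max g_0+h/8.$$
If $\pi:=(2Lh/\nu)^q\le\min\{1,N/(3T)\}$, then every algorithm has expected regret at least $\kappa hT/192$ on some $g_k$, $k\geq1$, with noise satisfying Assumption 1.

*Proof.* Let $\chi_t$ be independent Bernoulli variables with mean $\pi$. On instance $k$, give the reward
$$r_t=\mu(g_0(X_t))+\frac{\chi_t}{\pi}\big(\mu(g_k(X_t))-\mu(g_0(X_t))\big).$$
Its conditional mean is $\mu(g_k(X_t))$. Its centred conditional $L^{1+\epsilon}$ norm is at most $2Lh\pi^{-1/q}=\nu$.

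Run the algorithm with the noiseless rewards $\mu(g_0(X_t))$, and let $n_k$ count its visits to $\{g_k>g_0\}$. Since $\sum_kn_k\le T$, at least a third of the indices satisfy $n_k\le3T/(2N)$. Fix an index $k$ for which this has probability at least $1/3$.

Use the same internal randomness on instance $k$. The two runs coincide if $\chi_t=0$ at those $n_k$ visits. Given the internal randomness and $n_k\le3T/(2N)$, this has probability at least $1-3\pi T/(2N)\ge1/2$.

With probability at least $1/6$, the algorithm therefore spends at least $T/4$ rounds outside the bump. Each of these rounds costs at least $\kappa h/8$. ∎

For $D\ge1$, let $w_0,\dots,w_D$ be the unit vertices of a regular simplex centred at zero in $\mathbb R^D$. Its inradius is $1/D$, so
$$H(y):=\max_i\langle y,w_i\rangle\ge\|y\|/D.\tag{12}$$
We also use the fact that a maximal $r$-separated subset of a $D$-dimensional ball of radius $R$ has at least $(R/r)^D$ points.

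*Proof of Theorem 3.* Put $h=c\,\Phi_D(a,T)/T$ for a small constant $c$, so that $h\le1/2$.

First let $D\ge1$. Write $x=(x_0,x',x'')$, where $x_0\in\mathbb R$ and $x'\in\mathbb R^D$. Let $z$ range over a maximal $2Dh$-separated subset of the ball $\|z\|^2\le h/(a+h)$ in $\mathbb R^D$. Its size satisfies
$$N\ge(2D)^{-D}\big((a+h)h\big)^{-D/2}.$$
Define
$$G_{\rm base}(x)=ax_0,\qquad \psi_z(x)=(a+h)x_0-H(x'-x_0z),\qquad G_z=\max\{G_{\rm base},\psi_z\}.\tag{13}$$
Each $G_z$ has at most $D+2\le m$ linear pieces, whose slopes have norm at most $3$. Also $0\le G_z-G_{\rm base}\le h$.

If $G_z(x)>G_{\rm base}(x)$, then (12) gives $x_0>0$ and $\|x'/x_0-z\|<Dh$. The bumps are therefore disjoint. At $x=(1,z,0)/\sqrt{1+\|z\|^2}$,
$$G_z(x)=\frac{a+h}{\sqrt{1+\|z\|^2}}\ge a+\frac h2.$$

For small $c$ we have $N\ge2$ and $\pi\le1$. Moreover, with constants depending also on $D$,
$$\frac{T\pi}N\le CT\big(h^{D+q}+a^{D/2}h^{D/2+q}\big)\le2Cc^q\le\frac13.$$
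Lemma 6, applied to $G_{\rm base}/3$ and the functions $G_z/3$, proves the theorem.

If $D=0$, use $G_{\rm base}=a|x_0|$ and the two functions $G_\pm=a|x_0|+h(\pm x_0)_+$, again divided by $3$. Each has two linear pieces. Lemma 6 applies with $N=2$ and $h=cT^{-1/q}$. ∎

## Appendix F. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We have
$$g(x)=\max_{I\subset\{i:a_i>0\}}\ \min_{I'\subset\{i:a_i<0\}}\Big\langle x,\sum_{i\in I\cup I'}a_iw_i\Big\rangle.$$
For fixed $I$, the slopes lie in $B_d$ and in an affine subspace of dimension at most $k$. Thus $g\in\mathcal H(2^n,\min\{k,d-1\})$, and Theorem 1 gives the upper bound.

For the lower bound, let $x_0,x_1$ be two coordinates. Let $z$ range over a maximal $2h$-separated subset of $[-\frac12,\frac12]$, with $h\le1/8$. Put $t=x_1-zx_0$ and
$$g_z(x)=\tfrac16\big[(t+hx_0)_++(t-hx_0)_+-2t_+\big]=\tfrac16\big(h|x_0|-|t|\big)_+.$$
These networks satisfy the norm bound and have one negative weight. They are positive on disjoint sets, and their maxima lie in $[h/8,h]$. There are at least $1/(4h)$ of them. Apply Lemma 6 with zero as the base function and $h=cT^{-1/(1+q)}$. ∎

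*Proof of Corollary 2.* Since $m\le d$, some unit vector $e$ has nonnegative inner product with every piece's slope. Hence $g(e)\ge0=g(0)$. Condition (2) makes the maximizer unique, so $v>0$ and $\|X^*\|=1$. Taking $x=0$ in (2) gives
$$v\ge C_1d^{-C_2/2}/L.$$
Theorem 2 now gives the upper bound.

For the lower bound, it suffices to check (2) for the instances (13) with $a=1/2$. Let $v'=\max G_z\ge a+h/2$, attained at a unit maximizer $x^*$ of $\psi_z$. The minimax argument of Lemma 2 gives $\psi_z\le v'\langle\cdot,x^*\rangle$. Therefore
$$v'-\psi_z(x)\ge\tfrac14\|x-x^*\|^2\qquad(x\in B_d).$$
Let $e_0$ be the unit vector of the coordinate $x_0$. From $\psi_z\le(a+h)x_0$ we get $1-x_0^*\le2h$, so $\|x^*-e_0\|^2\le4h$. Thus
$$v'-G_{\rm base}(x)\ge\tfrac h2+\tfrac14\|x-e_0\|^2\ge\tfrac1{16}\|x-x^*\|^2.$$
For $g=G_z/3$, these two bounds give $b(x^*)-b(x)\ge\kappa\|x-x^*\|^2/48$. Since $\|x-x^*\|_\infty^{C_2}\le2^{C_2-2}\|x-x^*\|^2$, condition (2) holds. ∎

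## Appendix G. Proof of Theorem 4

Constants in this appendix may depend on $d$ and $m$.

**Upper bound.** Run Algorithm 1 with Algorithm 3 and one further routine. This routine probes $\lceil Ch^{-D}\log T\rceil$ independent uniform points with $\rho=1/16$. The points are drawn from the unit sphere if $m\le d+1$, and from $B_d$ otherwise.

If $g=\min_i\ell_i$, Appendix D shows that each phase is successful. In the other case, we show that a random point has gap at most $h/4$ with probability at least $ch^D$.

For $m\ge d+2$, every point of $(1-h/8)X^*+(h/8)B_d$ has this property. This ball has relative volume $(h/8)^d$.

For $m\le d+1$, take $x^*$ and $V$ from Lemma 2(b), and put $j=\dim V\le m-2$. Consider the vectors $w\perp x^*$ with
$$\|P_Vw\|\le h/8,\qquad \|w-P_Vw\|^2\le h/16.$$
They satisfy $\|w\|^2\le h/8$. By (5), each point $w+\sqrt{1-\|w\|^2}\,x^*$ has gap at most $h/4$. The surface measure of these points is at least the volume of their projection, which is
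$$c\,h^jh^{(d-1-j)/2}\ge c'h^{(d+m-3)/2}.$$
For $d=1$, the point $x^*$ itself has probability $1/2$.

Each phase thus fails with probability at most $T^{-2}$, and $W_h\le\widetilde O(h^{1-D-q}+h^{1-q})$. Lemma 5 gives the upper bound.

**Lower bound.** Put $h=cT^{-1/(D+q)}$ for a small $c$, and take zero as the base function.

Suppose first that $m\le d+1$, and put $k=m-2$. Choose a $3\sqrt h$-separated set of at least $\max\{2,c'h^{-(d-1)/2}\}$ unit vectors $e$. For each $e$, choose a $k$-dimensional subspace $V_e\perp e$. Let $H_e$ be the function (12) for a regular simplex in $V_e$. Let $z$ range over a maximal $2kh$-separated subset of $\{z\in V_e:\|z\|^2\le h/2\}$. When $k=0$, take $z=0$ and $H_e=0$. Define
$$G_{e,z}(x)=\big[h-1+\langle x,e\rangle-H_e(P_{V_e}x-z)\big]_+.$$
This function has at most $m$ affine pieces and takes values in $[0,h]$. Its value at $z+\sqrt{1-\|z\|^2}\,e$ is at least $h/2$.

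Where it is positive, $\|x-e\|^2<2h$ and, if $k\ge1$, $\|P_{V_e}x-z\|<kh$. The bumps are therefore disjoint. Their number is at least
$$c''h^{-(d-1)/2}h^{-k/2}=c''h^{-D}.$$

If $m\ge d+2$, use a regular simplex in $\mathbb R^d$ and
$$G_z(x)=[h-H(x-z)]_+,$$
where $z$ ranges over a maximal $2dh$-separated subset of $B_d$. These functions have $d+2$ pieces and maximum $h$. They are positive on disjoint sets, and there are at least $(2dh)^{-d}$ of them.

In both constructions, every piece has gradient norm at most $2$ and intercept at most $2$ in absolute value. After division by $4$, the functions satisfy Assumption 4 and have maximum at least $h/8$. Finally, $T\pi/N\le CTh^{D+q}\le1/3$ for small $c$. Lemma 6 gives expected regret at least $\kappa hT/192$, which is the claimed bound. ∎
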